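# Dynamic risked equilibrium with frequently traded forward contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a competitive market in which agents with nested coherent risk measures operate $d$ reservoirs and can hedge only with $d$ forward contracts, settled on equilibrium prices. The scenario tree may branch into any fixed finite number of outcomes, so the market for risk can be incomplete at every node. We let the trading interval tend to zero under a diffusion scaling of inflows and risk aversion. Inflows are stagewise independent, the spot market has a Lipschitz response to resource prices, and contracts and terminal values are nondegenerate. When the risk sets satisfy a stability condition, every equilibrium converges, in prices, dispatch and welfare, to the solution of a single social planning problem. With one reservoir whose spill has positive value, the condition holds for all coherent risk measures that are averse to inflow risk. It also holds for several classes of measures with many reservoirs. The planner guards against those mean inflows that every agent finds plausible. This planner can be strictly more cautious than that of a complete market, and we determine exactly when their limiting values agree. Without the stability condition, the same planner gives limiting welfare up to an error of second order in risk aversion.

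*Key words:* coherent risk measure, incomplete market, forward contract, storage, welfare theorem

## 1. Introduction

The owner of a hydroelectric reservoir must weigh the price of electricity today against the uncertain value of water later. A risk-averse owner makes this comparison differently depending on which risks she can pass to others. The contracts on offer therefore affect how much water is stored, and hence the prices that everyone pays.

When all risks can be traded, the outcome is well understood. Building on Ralph and Smeers (2015) and Philpott et al. (2016), Ferris and Philpott (2022) prove both welfare theorems for storage markets with nested coherent risk measures. Equilibrium corresponds to a social plan whose risk set is the intersection of the agents' risk sets. This gives regulators a competitive benchmark that can be computed by optimization. However, it requires an Arrow-Debreu security for every branch of the scenario tree. As those authors point out, electricity markets rely mainly on a few forward contracts.

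Markets with few contracts have mostly been studied as complementarity problems (see e.g. de Maere d'Aertrycke and Smeers 2013, Abada et al. 2017). If exposures and contract payoffs are fixed, risk trading still solves an optimization problem, in whose dual the agents agree on the prices of traded risks only (Ralph and Smeers 2015, Khajepour et al. 2025). With production and storage, exposures and payoffs depend on equilibrium prices, and that argument no longer applies. Incomplete markets can have several equilibria even in strictly concave two-stage models (Gérard et al. 2018). Contracts with endogenous payoffs can also become redundant at some prices, which leads to inefficient equilibria or to none (Hart 1975).

It is a classical idea that frequent trading can replace missing securities (Kreps 1982, Duffie and Huang 1985). Anderson and Raimondo (2008) and Kramkov (2015) construct dynamically complete equilibria of continuous-time exchange economies, and Escauriaza et al. (2022) construct incomplete ones. Kreps and Schachermayer (2021) show that claims can be approximately replicated in incomplete discrete markets whose prices are given. Discrete equilibria with translation-invariant preferences are studied by Cheridito et al. (2016) and Fukasawa et al. (2023).

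These results do not give a first welfare theorem for forward trading on a tree. Such a theorem must cover every equilibrium, and there is a circularity to overcome. Unhedged risk distorts prices, and contracts written on distorted prices leave risk unhedged. We show that this feedback dies out as trading becomes frequent, provided the risk sets have a property that we call calmness. Equilibria are not assumed to be Markov, and nothing is assumed about the span of the contracts in equilibrium.

Under the scaling and standing assumptions of Sections 2–4, our contributions are the following.

1. For calm risk sets, all equilibria with one forward contract per reservoir converge to the solution of a social planning problem, whose risk set we identify (Theorem 3).
2. For arbitrary risk sets, the same problem gives limiting welfare to second order in risk aversion (Theorem 4).
3. We give a necessary and sufficient condition for this planner to attain the complete-market value in the limit. When it fails with one reservoir, limiting water values strictly exceed the complete-market benchmark (Theorem 5).

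Section 2 describes the physical system, and Section 3 introduces the risk measures and planning problems. Section 4 defines equilibrium and states the main results, whose scope is discussed in Section 5. Appendices A, B and C treat one-step markets, the limiting value function, and the main proofs, respectively.

## 2. Models

The horizon $[0,T]$ is divided into steps of length $h=T/N<1$. Let $\mathcal M$ be a finite set of outcomes with probabilities $\phi(m)>0$. Let $\xi:\mathcal M\to\mathbb R^d$ have mean zero and positive definite covariance $\Sigma$. Each node $n$ of the scenario tree has a time $t(n)$, and the leaves have time $T$. The set $n_+$ of children of any other node is a copy of $\mathcal M$. We write $\mathbb E$ for expectation over $n_+$ under $\phi$.

There are $d$ reservoirs, with levels in $\mathcal X=\prod_i[0,\bar x_i]$, where $\bar x_i>0$. Each belongs to one of finitely many agents $a\in\mathcal A$. Agent $a$ owns the possibly empty set $I_a$. If $x(n)$ is the storage carried out of node $n$, then the opening stocks are
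$$y(0)=x_0\in\mathcal X,\qquad y(m)=x(n)+\sqrt h\,\xi(m),\quad m\in n_+. \tag{1}$$
Thus $\xi$ is a shock to net inflow. It takes both signs and may be correlated across reservoirs.

At a nonleaf node, agent $a$ chooses rates $u_a(n)$ in a compact convex set $\mathcal U_a$. These incur a convex cost $C_a(u_a)$, produce a concave vector $g_a(u_a)$ of net commodity outputs, and change storage at rate $B_au_a$. The functions $C_a$ and $g_a$ are continuous. The matrices $B_a$ describe the river network, and mean inflows are included as fixed components of the actions. The physical constraints are
$$x(n)=y(n)+h\sum_aB_au_a(n)-\ell(n)\in\mathcal X,\qquad \sum_ag_a(u_a(n))\ge0. \tag{2}$$

A positive $\ell_i$ is spill, which earns $p_i^-\ge0$ per unit. A negative $\ell_i$ is a shortage, which is covered at a cost $p_i^+>p_i^-$ per unit. Put
$$\mathcal P=\prod_i[p_i^-,p_i^+],\qquad \kappa_a(\ell)=\sum_{i\in I_a}\min\{p_i^-\ell_i,\,p_i^+\ell_i\},\qquad \kappa=\sum_a\kappa_a .$$
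At a leaf, agent $a$ receives $G_a(y)=\sum_{i\in I_a}G_i(y_i)$. We write $G=\sum_aG_a$.

**Assumption 1.** *(i) Each $G_i$ is $C^3$ on $[0,\bar x_i]$, with $G_i''<0$, $G_i'(0)=p_i^+$ and $G_i'(\bar x_i)=p_i^-$. It is continued affinely with these slopes outside the interval.*

*(ii) For each vector of resource prices $\alpha\in\mathcal P$, there is exactly one pair $(\pi,u)=(\pi(\alpha),u(\alpha))$ such that*
$$u_a\in\arg\max_{v\in\mathcal U_a}\{\pi\cdot g_a(v)-C_a(v)+\alpha\cdot B_av\},\quad a\in\mathcal A,\qquad 0\le\pi\perp\sum_ag_a(u_a)\ge0,$$
*and this pair is Lipschitz in $\alpha$.*

Let $r(\alpha)=\sum_aB_au_a(\alpha)$. Let $F(\alpha)$ be the maximum of $\sum_a(\alpha\cdot B_au_a-C_a(u_a))$ over actions with $\sum_ag_a(u_a)\ge0$. The maximum is attained at $u(\alpha)$, so $r$ is a Lipschitz subgradient of $F$ on $\mathcal P$. Hence
$$0\le F(z)-z\cdot r(\alpha)+\sum_aC_a(u_a(\alpha))\le C|z-\alpha|^2,\qquad z,\alpha\in\mathcal P. \tag{3}$$
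Here and below, $C$ and $c$ denote positive constants that may change from line to line.

**Example 1.** A hydro generator has a reservoir of capacity 1, mean inflow 2, and no operating cost. A thermal plant produces $v$ at cost $v^2/2$, and a consumer values $z$ units at $5z-z^2/2$. All three rates lie in $[0,5]$. Take $\mathcal P=[1,2]$ and $G(x)=2x-x^2/2$. Assumption 1 holds with $\pi(\alpha)=\alpha$ and hydro release $5-2\alpha$.

## 3. Dynamic risk measures

A *risk set* $\mathcal D$ is a nonempty closed convex set of probability measures on $\mathcal M$. It need not be polyhedral. We work with benefits, and value a random benefit $Z$ due one step later at
$$R_{\mathcal D}(Z)=(1-\lambda\sqrt h)\,\mathbb E Z+\lambda\sqrt h\,\min_{\nu\in\mathcal D}\mathbb E_\nu Z . \tag{4}$$
This corresponds to a strictly monotone coherent risk measure (Artzner et al. 1999). The factor $\sqrt h$ keeps the risk premium per unit time of order one, as in Stadje (2010). The parameter $\lambda\in(0,1]$ sets the overall intensity of risk aversion. Constants $C,c$ never depend on $h$ or $\lambda$.

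The risk-adjusted mean shocks allowed by $\mathcal D$ form the set
$$K(\mathcal D)=\{\mathbb E_\nu\xi:\nu\in\mathcal D\}.$$
Agent $a$ has risk set $\mathcal D_a$, and is averse to inflow risk in the following sense.

**Assumption 2.** *For every $a\in\mathcal A$, $\phi\in\mathcal D_a$ and $0\in\operatorname{int}K(\mathcal D_a)$.*

**Definition 1.** The *complete-market risk set* is $\mathcal D_s=\bigcap_a\mathcal D_a$, and we write $K_s=K(\mathcal D_s)$. The *forward-market risk set* is
$$\mathcal D_f=\{\nu:\mathbb E_\nu\xi\in K_f\},\qquad\text{where}\quad K_f=\bigcap_aK(\mathcal D_a).$$

The set $\mathcal D_s$ is the one used by Ferris and Philpott (2022). To obtain $K_s$ one intersects and then takes means, whereas $K_f$ reverses the order. Thus $K_s\subseteq K_f=K(\mathcal D_f)$.

### 3.1. System optimization

A planner with risk set $\mathcal D$ solves
$$
\begin{aligned}
\mathrm{SO}(\mathcal D):\quad\max\ &J(0)\\
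\text{s.t. }&J(n)=-h\sum_aC_a(u_a(n))+\kappa(\ell(n))+R_{\mathcal D}\big([J(m)]_{m\in n_+}\big)&&\text{at nonleaf nodes},\\
&J(n)=G(y(n))&&\text{at leaves},
\end{aligned}
$$
over plans satisfying (1), (2) and $u_a(n)\in\mathcal U_a$.

For a nonempty compact convex set $K$, put $\sigma_K(z)=\min_{k\in K}k\cdot z$. Let $L=\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$. The limiting Bellman equation is
$$
\begin{gathered}
\partial_tV+LV+F(\nabla V)+\lambda\sigma_K(\nabla V)=0,\qquad V(T,\cdot)=G,\\
\partial_iV=p_i^+\ \text{ when }x_i=0,\qquad \partial_iV=p_i^-\ \text{ when }x_i=\bar x_i .
\end{gathered}\tag{5}
$$

**Theorem 1.** *Under Assumption 1, equation (5) has a solution $V^K$ that is $C^{1,2}$ on $[0,T)\times\operatorname{int}\mathcal X$, with $V^K$ and $\nabla V^K$ continuous on $[0,T]\times\mathcal X$. Moreover:*

*(i) $\nabla V^K\in\mathcal P$ and $-CI\preceq\nabla^2V^K\preceq-cI$.*

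*(ii) For every risk set $\mathcal D$, the optimal value of $\mathrm{SO}(\mathcal D)$ converges to $V^{K(\mathcal D)}(0,x_0)$ as $h\to0$.*

Part (i) says that every inflow shock moves the planner's water values, even near the storage bounds. This is why contracts on prices can hedge quantities.

### 3.2. Calm risk sets

Suppose that agents share an exposure $z\cdot\xi$ almost linearly, and almost agree on the price of $\xi$. We want their common price to be stable. Write $\|\cdot\|$ for the supremum norm.

**Definition 2.** An *$\varepsilon$-sharing* of $z\in\mathcal P$ consists of vectors $v_a$ with sum $z$, random variables $e_a$ with $\|e_a\|\le\varepsilon$, and measures
$$\nu_a\in\arg\min_{\nu\in\mathcal D_a}\mathbb E_\nu[v_a\cdot\xi+e_a]$$
whose means $k_a=\mathbb E_{\nu_a}\xi$ satisfy $|k_a-k_b|\le\varepsilon$ for all $a,b$. The risk sets are *calm* if:

1. for $z\in\mathcal P$, the minimizer $k(z)$ of $z\cdot k$ over $K_f$ is unique and Lipschitz in $z$;
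2. for each $\Lambda$ there is $C_\Lambda$ such that every $\varepsilon$-sharing with $|v_a|\le\Lambda$ has $|k_a-k(z)|\le C_\Lambda\varepsilon$ for all $a$.

This is a static condition on $\xi$, $\mathcal P$ and the risk sets.

**Lemma 1.** *Suppose Assumption 2 holds and every $p_i^->0$. The risk sets are calm in each of the following cases.*

*(i) $d=1$, or more generally $K_f$ has a componentwise least element.*

*(ii) $K_f$ is a polytope, and one vertex is the unique minimizer of $z\cdot k$ for all $z\in\mathcal P$.*

*(iii) Each risk set gives a mean–standard deviation measure, $\min_{\nu\in\mathcal D_a}\mathbb E_\nu Z=\mathbb EZ-\theta_a\operatorname{sd}(Z)$, with $\theta_a>0$.*

For example, (i) applies with any number of reservoirs if agents mix expectation with the worst case and one outcome is the driest in all catchments.

## 4. Forward trading

At each nonleaf node $n$, agents trade $d$ forward contracts at prices $f(n)$. A position $w$ pays $w\cdot(S(\alpha(m))-f(n))$ in node $m\in n_+$.

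**Assumption 3.** *The map $S:\mathcal P\to\mathbb R^d$ is $C^2$, and its Jacobian is everywhere invertible.*

One can always take $S(\alpha)=\alpha$, so that contracts are settled on resource prices. In Example 1 this is the usual forward contract on the electricity price. Positions are limited to $[-\bar w,\bar w]^d$, where $0<\bar w\le\infty$.

Taking all prices as given, agent $a$ chooses $u_a$, $w_a$, and $(x_i,\ell_i)$ with $x_i\in[0,\bar x_i]$ for $i\in I_a$. She maximizes $Y_a(0)$, where $Y_a(n)=G_a(y(n))$ at leaves, and elsewhere
$$
\begin{aligned}
Y_a(n)={}&h\big[\pi\cdot g_a(u_a)-C_a(u_a)+\alpha\cdot B_au_a\big]+\sum_{i\in I_a}\alpha_i(y_i-x_i-\ell_i)+\kappa_a(\ell)\\
&+R_{\mathcal D_a}\Big(\big[Y_a(m)+w_a\cdot(S(\alpha(m))-f)\big]_{m\in n_+}\Big).
\end{aligned}\tag{6}
$$
Variables without an argument are evaluated at $n$, and opening stocks follow (1).

**Definition 3.** A *forward-trading equilibrium* consists of prices $\pi$, $f$ and $\alpha\in\mathcal P$, together with an optimal plan for each agent. At nonleaf nodes these satisfy (2), $0\le\pi\perp\sum_ag_a(u_a)$ and $\sum_aw_a=0$. At leaves, $\alpha=\nabla G(y)$.

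**Theorem 2.** *If Assumptions 1 and 3 hold and $\bar w<\infty$, a forward-trading equilibrium exists for every $h$.*

When $|\mathcal M|>d+1$, the market is incomplete at every node, however small $h$ is. Our main result shows that it nevertheless has a planner. In the next two theorems, $o(1)$ tends to zero as $h\to0$, uniformly over equilibria, nodes, initial stocks and limits $\bar w\in[w_0,\infty]$.

**Theorem 3.** *Suppose Assumptions 1–3 hold and the risk sets are calm. There are a finite $w_0$ and functions $V_a$ with sum $V^{K_f}$ such that every forward-trading equilibrium with $\bar w\ge w_0$ has the following properties.*

*(i) At every nonleaf node,*
$$\alpha(n)=\nabla V^{K_f}(t(n),x(n))+o(1),\qquad Y_a(n)=V_a(t(n),x(n))+o(1).$$

*(ii) Total welfare $\sum_aY_a(0)$ is within $o(1)$ of the optimal value of $\mathrm{SO}(\mathcal D_f)$.*

*(iii) The physical plan is within $o(1)$ of optimal for $\mathrm{SO}(\mathcal D)$ whenever $K(\mathcal D)=K_f$, and in particular for $\mathrm{SO}(\mathcal D_f)$.*

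Parts (ii) and (iii) are a first welfare theorem. Part (i) makes the limiting spot prices and the division of welfare unique. Together with Theorem 2, it also gives a converse: the planner's rule $u(\nabla V^{K_f}(t,x))$ is the uniform limit of the actions taken in exact equilibria.

Without calmness we obtain a weaker conclusion.

**Theorem 4.** *Under Assumptions 1–3 alone, there are $w_0$ and $C$, independent of $\lambda$, such that parts (ii) and (iii) of Theorem 3 hold with $o(1)$ replaced by $C\lambda^2+o(1)$. At every nonleaf node, $|\alpha(n)-\nabla V^{K_f}(t(n),x(n))|\le C\lambda+o(1)$.*

It remains to compare the two planners. Let $\Gamma=\sigma_{K_s}-\sigma_{K_f}\ge0$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold. Let $t<T$ and $x\in\operatorname{int}\mathcal X$.*

*(i) $\lambda(T-t)\min_{\mathcal P}\Gamma\le V^{K_s}(t,x)-V^{K_f}(t,x)\le\lambda(T-t)\max_{\mathcal P}\Gamma$.*

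*(ii) $V^{K_s}(t,x)=V^{K_f}(t,x)$ if and only if $\Gamma$ vanishes on $\mathcal P$.*

*(iii) If $d=1$ and $\Gamma$ does not vanish on $\mathcal P$, then $\partial_xV^{K_f}(t,x)>\partial_xV^{K_s}(t,x)$.*

If one agent's risk set lies inside all the others, then $K_s=K_f$. Lemma 1 and Theorems 1 and 3 give the following consequence.

**Corollary 1.** *Suppose Assumptions 1–3 hold, $d=1$, $p_1^->0$ and $\bar w\ge w_0$. If one agent's risk set is contained in every other, then a single forward contract makes the welfare and dispatch of every equilibrium asymptotically optimal for the complete-market problem $\mathrm{SO}(\mathcal D_s)$.*

**Example 2.** In Example 1, let $\xi$ be uniform on $\{-1,0,1\}$. Give the hydro generator the risk set $\{\nu:\nu(m)\ge1/6\}$, which averages the mean and the worst case. Give the other agents $\{\nu:\nu(m)\le1/2\}$, which is an average value at risk. Then
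$$K_f=[-\tfrac12,\tfrac12],\qquad K_s=[-\tfrac13,\tfrac13],\qquad \Gamma(\alpha)=\alpha/6 .$$
For $\bar w\ge w_0$, every sequence of equilibria loses between $\lambda T/6$ and $\lambda T/3$ in the limit, relative to the complete market. Efficient sharing gives the hydro generator $\max\{\xi,0\}$ and the others $\min\{\xi,0\}$. Forward payoffs become linear in $\xi$, so they cannot make this division.

## 5. Discussion

For calm risk sets, the use of optimization to benchmark a storage market does not depend on having Arrow-Debreu securities. With frequent trading, one contract per reservoir restores a planning problem. That problem has the same form as the complete-market problem, and differs only in its risk set.

The difference matters for market oversight. In Example 2 all agents take prices as given and trade almost continuously. Yet limiting electricity prices exceed the complete-market water value at every interior storage level before the horizon. A comparison with $\mathrm{SO}(\mathcal D_s)$ could attribute this markup to market power, whereas $\mathrm{SO}(\mathcal D_f)$ accounts for it.

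Several restrictions should be kept in mind. The results are asymptotic and give no rate. Inflows are stagewise independent, and Assumption 1 excludes dispatch that jumps with resource prices. Existence is proved only with position limits, although these can be arbitrarily large. Calmness fails when all spill is worthless, and when the worst vertex of a polytope $K_f$ changes within $\mathcal P$. In those cases we have only Theorem 4, and we do not know whether its second-order error can be removed.

## Appendix A: One-step markets

By Assumption 2, every $K(\mathcal D_a)$ contains a ball of some radius $c_0>0$ about the origin. We label one agent 1.

**Lemma 2.** *For any $\varepsilon$-sharing of $z$ with $|v_a|\le\Lambda$, there is $k'\in K_f$ such that $|k_a-k'|\le C_\Lambda\varepsilon$ for all $a$, and $z\cdot k'\le\sigma_{K_f}(z)+C_\Lambda\varepsilon$.*

*Proof.* The point $k_1$ is within $\varepsilon$ of each $K(\mathcal D_a)$, so $k'=k_1/(1+\varepsilon/c_0)$ lies in $K_f$. Optimality of $\nu_a$ gives
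$$v_a\cdot k_a\le v_a\cdot k+2\varepsilon,\qquad k\in K(\mathcal D_a). \tag{7}$$
Take $k\in K_f$ attaining $\sigma_{K_f}(z)$, and sum over $a$. $\square$

*Proof of Lemma 1.* In cases (i) and (ii) there is $k^*\in K_f$ with
$$z\cdot(k-k^*)\ge c|k-k^*|,\qquad z\in\mathcal P,\ k\in K_f.$$
In (i) this follows from $p_i^->0$. In (ii) it holds at the vertices by compactness of $\mathcal P$, and then on $K_f$ by convexity. Thus $k(z)=k^*$, and Lemma 2 gives calmness.

In case (iii), $K(\mathcal D_a)=\{k:|k|_*\le\theta_a\}$, where $|k|_*^2=k\cdot\Sigma^{-1}k$. Put $\theta=\min_a\theta_a$. Then $k(z)=-\theta\Sigma z/\operatorname{sd}(z\cdot\xi)$, which is Lipschitz on $\mathcal P$. Since the $k_a$ are bounded, it suffices to treat small $\varepsilon$.

If $\theta_a>\theta$, then $k_a$ lies a fixed distance inside $K(\mathcal D_a)$, and (7) gives $v_a=O(\varepsilon)$. If $\theta_a=\theta$, put $s_a=\operatorname{sd}(v_a\cdot\xi+e_a)$. Then
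$$s_ak_a=-\theta\operatorname{Cov}(\xi,v_a\cdot\xi+e_a)=-\theta\Sigma v_a+O(\varepsilon),$$
including when $s_a=0$. Summing over these agents gives $sk_1=-\theta\Sigma z+O(\varepsilon)$, where $s$ is the sum of their $s_a$. As $|z|\ge c$, one of them has $|v_a|\ge c$. Hence $s\ge c$, and for that agent $|k_a|_*=\theta+O(\varepsilon)$. So $k_1$ has the direction and the length of $k(z)$, up to $O(\varepsilon)$. $\square$

A *one-step market* consists of mean-zero random variables $Z_a$ and a mean-zero random vector $\Xi$. Its equilibrium consists of a price $\hat f$, positions $w_a$ with sum zero, and measures $\nu_a$, such that
$$\nu_a\in\arg\min_{\nu\in\mathcal D_a}\mathbb E_\nu[Z_a+w_a\cdot\Xi],\qquad w_a\in\arg\max_{w\in[-\bar w,\bar w]^d}(\mathbb E_{\nu_a}\Xi-\hat f)\cdot w .$$
Write $\gamma_a=\mathbb E_{\nu_a}[Z_a+w_a\cdot(\Xi-\hat f)]$.

**Lemma 3.** *For each $\Lambda$ there are $C$ and $w_0$ with the following property. Let $|z_a|,|M|,|M^{-1}|\le\Lambda$, where $M$ is a $d\times d$ matrix and $z=\sum_az_a\in\mathcal P$. Put*
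$$\varepsilon=\|\Xi-M\xi\|+\sum_a\|Z_a-z_a\cdot\xi\| .$$
*If $\bar w\ge w_0$, every one-step equilibrium satisfies*
$$|\gamma_a|\le C(1+\varepsilon),\qquad \Big|\sum_a\gamma_a-\sigma_{K_f}(z)\Big|\le C\varepsilon. \tag{8}$$
*If the risk sets are calm, it also satisfies*
$$|\mathbb E_{\nu_a}\xi-k(z)|+|\gamma_a-z_a\cdot k(z)|\le C\varepsilon . \tag{9}$$

*Proof.* Since $w=0$ is feasible, $\gamma_a\ge-\|Z_a\|$. Since positions sum to zero,
$$\sum_a\gamma_a=\sum_a\min_{\nu\in\mathcal D_a}\mathbb E_\nu[Z_a+w_a\cdot\Xi]. \tag{10}$$
Each term on the right is nonpositive, because $\phi\in\mathcal D_a$. This proves the first bound in (8). That bound implies the others when $\varepsilon\ge c_0/(2\Lambda)$.

Suppose $\varepsilon<c_0/(2\Lambda)$. Each term on the right of (10) is at least $-C$, and at most $\|Z_a\|+\varepsilon|w_a|-c_0|w_a|/\Lambda$. Thus $|w_a|<w_0$ for a constant $w_0$. The limits do not bind, so $\mathbb E_{\nu_a}\Xi=\hat f$ for all $a$.

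It follows that the means $k_a=\mathbb E_{\nu_a}\xi$ differ by at most $2\Lambda\varepsilon$, and that $\gamma_a=z_a\cdot k_a+O(\varepsilon)$. The bounded vectors $v_a=z_a+M^\top w_a$, with $e_a=Z_a+w_a\cdot\Xi-v_a\cdot\xi$, form a $C\varepsilon$-sharing of $z$. Lemma 2 now gives (8), and calmness gives (9). $\square$

The lemma holds for every $\varepsilon$, so it also covers markets in which $\Xi$ loses rank.

## Appendix B: The limiting value function

We use standard interior regularity and maximum principles for linear parabolic equations (Friedman 1964, Ladyzhenskaya et al. 1968). Estimates up to the corners of $\mathcal X$ are proved directly.

Let $W$ be a Brownian motion with covariance $\Sigma$. Let $X^x$ have coordinates $x_i+W_i$, each reflected at $0$ and $\bar x_i$. Let $\tau_i$ be the first time that $x_i+W_i$ reaches either end. For $I\subseteq\{1,\dots,d\}$ define
$$Q_t^I\psi(x)=E\big[\psi(X_t^x)\,1\{\tau_i>t\text{ for all }i\in I\}\big].$$
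Then $Q_t=Q_t^\emptyset$ is a Markov semigroup, and $Q_t\psi$ is a smooth solution of $\partial_tu=Lu$ in the interior for $t>0$. We call $\{x_i=0\}$ and $\{x_i=\bar x_i\}$ the *$i$-faces*. Part (ii) below is a simple case of differentiating a reflected flow (cf. Deuschel and Zambotti 2005).

**Lemma 4.** *Let $\psi$ be bounded and measurable, and let $t>0$.*

*(i) $Q_t^I\psi$ vanishes on the $i$-faces for $i\in I$, and $\operatorname{Lip}(Q_t^I\psi)\le Ct^{-1/2}\|\psi\|$.*

*(ii) Let $j\notin I$. If $\psi\in C^1(\mathcal X)$, then $\partial_jQ_t^I\psi=Q_t^{I\cup\{j\}}\partial_j\psi$. If $\psi$ is Lipschitz, then $\partial_jQ_t^I\psi$ exists, vanishes on the $j$-faces, and has Lipschitz constant at most $Ct^{-1/2}\operatorname{Lip}\psi$.*

*(iii) $\|Q_t\psi\|_{C^{2,1}(\mathcal X)}\le C_t\|\psi\|$, where $C^{2,1}(\mathcal X)$ denotes functions with Lipschitz second derivatives.*

*(iv) If $\psi$ is Lipschitz and vanishes on the $i$-faces for $i\in I$, then $\operatorname{Lip}(Q_t^I\psi)\le C\operatorname{Lip}\psi$ and $\|Q_t^I\psi-\psi\|\le C\sqrt t\operatorname{Lip}\psi$.*

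*Proof.* (i) The first claim is immediate. For the second, start a copy of the process at $x+v$ with the same noise. Give its $i$th coordinate an extra drift $-v_i/t$ until it meets $X_i^x$. Reflection can only reduce the distance, so the copies agree at time $t$. By Girsanov's theorem and Pinsker's inequality, the drift changes the law by at most $C|v|/\sqrt t$ in total variation.

The unreflected paths differ by at most $|v|$. The survival indicators can therefore differ only if the maximum or minimum of some $x_i+W_i$ on $[0,t]$ is within $|v|$ of an endpoint. This has probability at most $C|v|/\sqrt t$.

(ii) For a fixed path, the $j$th coordinate of $X_t^x$ is 1-Lipschitz in $x_j$. Its derivative is 1 if $\tau_j>t$. If $x_j+W_j$ leaves $[0,\bar x_j]$ by time $t$, then nearby starting points coalesce, since each unit of reflection reduces their distance by one unit. The derivative is then 0. At most two values of $x_j$ remain. Integrating in $x_j$, taking expectations and using (i) gives the formula. The Lipschitz case follows by smooth approximation, (i), and the Arzelà–Ascoli theorem.

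(iii) Constants here may depend on $t$. By (i) and (ii), $g=Q_{2t/3}\psi$ has a Lipschitz gradient and zero normal derivatives. The same holds for $u=Q_t\psi$. Since $\partial_iu=Q_{t/3}^{\{i\}}\partial_ig$, part (ii) shows that $\partial_j\partial_iu$ is Lipschitz for $j\ne i$.

Itô's formula, applied to smooth approximations of $g$, gives $\|Q_sg-g\|\le Cs\|\psi\|$. So $Lu=\lim_{s\downarrow0}Q_{t/3}(Q_sg-g)/s$ is Lipschitz by (i). Every third derivative other than $\partial_i^3u$ has now been bounded, and the expression for $\partial_iLu$ bounds that one.

(iv) For $i\in I$, stop the $i$th coordinate at $\tau_i$ instead of reflecting it. Then $Q_t^I\psi$ is the expectation of $\psi$ at the resulting point. Stopped coordinates with different starting points are ordered martingales, so their expected distance is constant. Reflected coordinates do not move apart. Finally, each coordinate has mean square displacement at most $Ct$. $\square$

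*Proof of Theorem 1, existence and part (i).* Let $H=F+\lambda\sigma_K$ on $\mathcal P$, and extend $H$ to $\mathbb R^d$ by composing with the projection onto $\mathcal P$. It is Lipschitz. We seek $V=G+v$ with
$$v(t)=\int_t^TQ_{s-t}\Psi(s)\,ds,\qquad \Psi=LG+H(\nabla G+\nabla v). \tag{11}$$
By Lemma 4, this is a contraction on continuous functions with continuous spatial gradient, in the norm $\sup_te^{-C(T-t)}(\|v\|+\|\nabla v\|)$ with $C$ large. The iterates from zero satisfy
$$\operatorname{Lip}\nabla v_{j+1}(t)\le C\int_t^T(s-t)^{-1/2}\big(1+\operatorname{Lip}\nabla v_j(s)\big)\,ds .$$
Hence $\nabla v$ is uniformly Lipschitz in $x$. The normal derivatives of $v$ vanish, which gives the boundary conditions in (5). As $\Psi$ is continuous, and Lipschitz in $x$, the function $V$ is a classical solution in the interior. The construction extends to negative times, so this includes $t=0$.

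For the remaining bounds we use two-point maximum principles, following Korevaar (1983) and Andrews and Clutterbuck (2009). Let $\chi(x)=\sum_ix_i(\bar x_i-x_i)$. To prove that a function $\Theta(t,x,x')$ is nonpositive, suppose otherwise and maximize
$$\Theta+\epsilon(\chi(x)+\chi(x'))-C_0\epsilon(T-t). \tag{12}$$
For small $\epsilon$, the maximizer has $\Theta>0$. In both applications below this forces $t<T$ and $x\ne x'$. If the inward derivatives of $\Theta$ at the faces are nonnegative, then $x$ and $x'$ are interior. At the maximizer, $\partial_t\Theta\le-C_0\epsilon$. So it suffices to show that $\partial_t\Theta\ge-C\epsilon$ there, with $C$ independent of $C_0$.

*Gradient bound.* Fix $i$ and put
$$\omega(s)=p_i^+-(p_i^+-p_i^-)\frac{e^{\beta s}-1}{e^{\beta\bar x_i}-1}.$$
This function is concave and decreasing, and agrees with $G_i'$ at both ends. For large $\beta$ we have $\frac12\Sigma_{ii}\beta\ge\operatorname{Lip}H$ and $\omega\ge G_i'$. For the latter, note that $G_i'(s)\le\min\{p_i^+-cs,\ p_i^-+C(\bar x_i-s)\}$, and that $\omega\to p_i^+$ at the kink of this bound.

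On pairs with $x'-x$ a nonnegative multiple of the $i$th unit vector, take
$$\Theta=V(t,x')-V(t,x)-\int_{x_i}^{x_i'}\omega .$$
The inward derivatives vanish, where on a $j$-face with $j\ne i$ both points move together. Let $D=\omega(x_i)-\omega(x_i')\ge0$. At the maximizer of (12), the first-order conditions give $|\nabla V(x')-\nabla V(x)|\le D+C\epsilon$. Translating both points together, and using $\omega''=\beta\omega'$, gives
$$LV(x')-LV(x)\le-\tfrac12\Sigma_{ii}\beta D+C\epsilon .$$
The equation now yields $\partial_t\Theta\ge-C\epsilon$. Hence $\Theta\le0$ and $\partial_iV\le\omega(x_i)$. Together with the symmetric lower bound, this gives, for some $c_1>0$,
$$p_i^-+c_1(\bar x_i-x_i)\le\partial_iV\le p_i^+-c_1x_i . \tag{13}$$
In particular $\nabla V\in\mathcal P$, so $V$ solves (5).

*Concavity.* For $x,x'\in\mathcal X$ with midpoint $x''$, take
$$\Theta=V(t,x)+V(t,x')-2V(t,x'')+\vartheta(t)|x-x'|^2,\qquad \vartheta(t)=\vartheta_0e^{-C_1(T-t)}.$$
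Choose $0<\vartheta_0\le\min\{1,c_1/4\}$ so small that $\Theta\le0$ at time $T$. If $x_i=0$, the inward derivative is $p_i^+-\partial_iV(x'')-2\vartheta x_i'$, which is nonnegative by (13). The other faces are treated in the same way.

At the maximizer, $\nabla V(x)$ and $\nabla V(x')$ equal $\nabla V(x'')\mp2\vartheta(x-x')+O(\epsilon)$. Joint translation gives $LV(x)+LV(x')-2LV(x'')\le C\epsilon$. By (3) and the concavity of $\sigma_K$,
$$H(z)+H(z')-2H\big(\tfrac{z+z'}2\big)\le C|z-z'|^2,\qquad z,z'\in\mathcal P .$$
Therefore $\partial_t\Theta\ge(C_1\vartheta-C\vartheta^2)|x-x'|^2-C\epsilon\ge-C\epsilon$ for large $C_1$. Thus $\Theta\le0$, and $\nabla^2V\preceq-4\vartheta I$. $\square$

We next divide the value among the agents. Define the Lipschitz benefit rates
$$b_a(\alpha)=\max_{v\in\mathcal U_a}\{\pi(\alpha)\cdot g_a(v)-C_a(v)+\alpha\cdot B_av\}-\sum_{i\in I_a}\alpha_ir_i(\alpha).$$
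Their sum is $-\sum_aC_a(u_a(\alpha))=F(\alpha)-\alpha\cdot r(\alpha)$. We treat two cases together.

- *Calm case:* $V=V^{K_f}$, $k$ is as in Definition 2, and $\iota=0$.
- *General case:* $V=V^{\{0\}}$, $k\equiv0$, and $\iota=\lambda$.

In both, $H$ has Lipschitz gradient $r+\lambda k$ on $\mathcal P$. Define $V_a=G_a+v_a$ by (11), with source
$$\Psi_a=LG_a+(r+\lambda k)(\nabla V)\cdot\nabla V_a+b_a(\nabla V).$$
The same contraction gives a unique solution, with Lipschitz gradient. Both $V$ and $\sum_aV_a$ solve the sum of these linear equations, so they coincide.

Write $\Phi=(\nabla V,(V_a)_a)$ and $b=(0,(b_a)_a)$. For $0<\eta\le1$ put
$$V^\eta=G+Q_\eta v,\qquad V_a^\eta=G_a+Q_\eta v_a,\qquad \Phi^\eta=(\nabla V^\eta,(V_a^\eta)_a).$$

**Lemma 5.** *(i) $\Phi^\eta(T)=\Phi(T)$, $\|\Phi^\eta-\Phi\|\le C\sqrt\eta$ and $|\nabla\Phi^\eta|\le C$. Both $\Phi^\eta$ and $\nabla\Phi^\eta$ are $C_\eta$-Lipschitz in $(t,x)$, and $\Phi^\eta$ is $C^{1,2}$ on $[0,T]\times\operatorname{int}\mathcal X$.*

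*(ii) On the $i$-faces, $\partial_iV^\eta=\partial_iG$, $\partial_iV_a^\eta=\partial_iG_a$, and $\partial_i\partial_jV^\eta=0$ for $j\ne i$.*

*(iii) On $[0,T)\times\operatorname{int}\mathcal X$, the function*
$$e_\eta=|\nabla\Phi^\eta-\nabla\Phi|+\big|(\partial_t+L)\Phi^\eta+\nabla\Phi\,(r+\lambda k)(\nabla V)+b(\nabla V)\big|$$
*is bounded by $C$, and tends to zero locally uniformly as $\eta\to0$.*

*(iv) For $V=V^K$ with any $K$, parts (i) and (ii) hold for the pair $(\nabla V^\eta,V^\eta)$, and $|(\partial_t+L)V^\eta+H(\nabla V)|\le C\sqrt\eta$.*

*Proof.* We have $\partial_iQ_\eta v=Q_\eta^{\{i\}}\partial_iv$, and $\partial_iv$ is Lipschitz and vanishes on the $i$-faces. Lemma 4 gives (ii) and the bounds in (i) that are uniform in $\eta$. The mixed derivatives in (ii) vanish by differentiation along the face.

Differentiating (11) after applying $Q_\eta$ gives
$$(\partial_t+L)Q_\eta v=-Q_\eta\Psi .$$
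So $Q_\eta v$ is Lipschitz in time. Writing $Q_\eta=Q_{\eta/2}Q_{\eta/2}$ shows that this holds in the $C^{2,1}(\mathcal X)$ norm. Interior estimates give the remaining continuity in (i). The same arguments apply to $v_a$.

The residuals in (iii) and (iv) are $\nabla(\Psi-Q_\eta\Psi)$, $\Psi_a-Q_\eta\Psi_a$ and $\Psi-Q_\eta\Psi$. By Lemma 4(iv), the first is bounded and the others are $O(\sqrt\eta)$.

Finally, if $\psi$ is $C^j$ near a compact interior set, then $Q_\eta\psi\to\psi$ in $C^j$ on that set. Indeed, $Q_\eta\psi$ differs from the whole-space heat flow of a cutoff of $\psi$ by a bounded solution with locally zero initial data. Apply this to $v$ with $j=2$ and to $\Psi$ with $j=1$. The convergence is locally uniform in $t<T$, because these derivatives are jointly continuous. $\square$

## Appendix C: Proofs of main results

We begin with nodewise optimality conditions. As in Ferris and Philpott (2022), they rest on strict monotonicity.

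**Lemma 6.** *Prices and plans satisfying the clearing conditions of Definition 3 form an equilibrium if and only if the following holds at every nonleaf node. We have $(\pi,u)=(\pi(\alpha),u(\alpha))$, and there are $\nu_a\in\mathcal D_a$ such that*
$$
\begin{aligned}
&\alpha\in\arg\min_{z\in\mathcal P}z\cdot\ell, &&x\in\arg\max_{x'\in\mathcal X}(q-\alpha)\cdot x',\\
&w_a\in\arg\max_{w\in[-\bar w,\bar w]^d}\big(\mathbb E_{\mu_a}S(\alpha(m))-f\big)\cdot w,\quad &&\nu_a\in\arg\min_{\nu\in\mathcal D_a}\mathbb E_\nu\big[Y_a(m)+w_a\cdot S(\alpha(m))\big].
\end{aligned}\tag{14}
$$
*Here $\mu_a=(1-\lambda\sqrt h)\phi+\lambda\sqrt h\,\nu_a$, and $q_i=\mathbb E_{\mu_a}\alpha_i(m)$ for $i\in I_a$.*

*Proof.* Since (4) is strictly monotone, a plan is optimal exactly when it is optimal in every subtree. The choices of $u_a$ and $\ell$ affect only the current benefit in (6). They give the spot conditions and the first condition in (14).

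At a child $m$, the agent's optimal value is affine in her stocks if $m$ is not a leaf, and equals $G_a$ otherwise. In both cases it is concave and differentiable, with slopes $\alpha_i(m)$ at the stocks in question. The other three conditions are the first-order conditions of the resulting concave problem in her storage and position. Sufficiency follows by backward induction. $\square$

*Proof of Theorem 2.* At each nonleaf node, take $\alpha,x,w_a,\nu_a$ as variables in their compact convex sets. Take $f\in[-\bar f,\bar f]^d$, where $\bar f>\|S\|$. Define $\pi$ and $u$ by Assumption 1, $y$ and $\ell$ by (1) and (2), leaf prices by $\nabla G(y)$, and $Y_a$ by (6). All are continuous in the variables.

Add to (14) the condition that $f$ maximizes $f\cdot\sum_aw_a$. Each condition optimizes a linear function with continuous coefficients, so Kakutani's theorem gives a joint solution. If $\sum_aw_{ai}>0$, then $f_i=\bar f$. This forces $w_{ai}=-\bar w$ for every $a$, a contradiction. A negative sum is excluded likewise. Lemma 6 completes the proof. $\square$

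Write $r(n)=\sum_aB_au_a(n)$. Call a feasible plan *reflected* if $x(n)$ is always the projection of $y(n)+hr(n)$ onto $\mathcal X$. For such plans $|\ell|\le C\sqrt h$. Call transition probabilities *tilted* if at each node they have the form $(1-\lambda\sqrt h)\phi+\lambda\sqrt h\,\nu$. We write $\mathbb E_n^\mu\sum$ for the expected sum over nonleaf nodes on a path starting at $n$, and omit $\mu$ when it equals $\phi$. From now on $h$ is small.

**Lemma 7.** *(i) Every equilibrium plan is reflected.*

*(ii) Every $\mathrm{SO}(\mathcal D)$ has a reflected optimal plan.*

*(iii) For every reflected plan, tilted $\mu$ and $s\ge0$,*
$$\mathbb E_n^\mu\sum h\,1\{\operatorname{dist}(x,\partial\mathcal X)\le s\}\le C(s+\sqrt h).$$

*Proof.* (i) Suppose $\alpha_i(n)=p_i^-$ and $x_i(n)<\bar x_i$. Then $q_i\le p_i^-$ by (14), so $\alpha_i(m)=p_i^-$ at every child. Choose a child with $\xi_i(m)<0$. If it is a leaf, this contradicts $G_i'(y_i(m))>p_i^-$. Otherwise $\ell_i(m)\ge0$, so $x_i(m)<\bar x_i$ for small $h$, and we repeat the argument until we reach a leaf. Since $\ell_i>0$ implies $\alpha_i=p_i^-$, spill occurs only at a full reservoir. Similarly, shortage occurs only at an empty one.

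(ii) The Bellman functions satisfy $J_t^*(y+\ell)\ge J_t^*(y)+\kappa(\ell)$. At time $T$ this holds because $\nabla G\in\mathcal P$. Earlier, add $\ell$ to the current spill and use superadditivity of $\kappa$.

Fix the actions at a node, and let $x^*$ be the projected storage, with spill $\ell^*$. Any other $x\in\mathcal X$ has spill $\ell^*+(x^*-x)$. These two terms have no coordinates of opposite sign, so the revenue is $\kappa(\ell^*)+\kappa(x^*-x)$. The inequality for $J^*_{t+h}$ shows that $x^*$ is at least as good as $x$.

(iii) Fix $i$. Before projection, $x_i$ moves by $j=\sqrt h\,\xi_i+O(h)$, where $|j|\le C_1\sqrt h$ and $\mathbb E_\mu j=O(h)$. Put $s_1=s+C_1\sqrt h$. We may assume $s_1\le\bar x_i/4$.

Let $\psi\in C^1(\mathbb R)$ be constant on each side of $[0,\bar x_i]$. Inside, let $\psi''=1$ within $s_1$ of either end, and $\psi''=-2s_1/(\bar x_i-2s_1)$ elsewhere. Projection does not change $\psi$, and $|\psi'|\le s_1$. Since $\xi_i$ takes both signs, Taylor's formula gives
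$$\mathbb E_\mu\psi(x_i+j)-\psi(x_i)\ge ch\,1\{\min(x_i,\bar x_i-x_i)\le s\}-Cs_1h .$$
Sum along the path and over $i$. $\square$

We now expand the smoothed functions along a reflected plan. With $\hat y$ the projection of $y$ onto $\mathcal X$, define
$$\tilde\Phi(n)=\Phi^\eta(t(n),\hat y(n))+\nabla\Phi^\eta(t(n),\hat y(n))\,(y(n)-\hat y(n)).$$
Fix $\eta$ and $s'>0$, and put
$$\rho(n)=\begin{cases}e_\eta(t(n),x(n))+\sqrt\eta+o(1),&\operatorname{dist}(x(n),\partial\mathcal X)>s',\\ C_\eta,&\text{otherwise}.\end{cases}$$
Here $C_\eta\ge1$, and the term $o(1)\ge\sqrt h$ may depend on $\eta$ and $s'$. On $\partial\mathcal X$ we set $\nabla^2V=-I$ by convention. Since $y-x=\ell-hr(n)$, Lemma 5 and Taylor's formula give, for $m\in n_+$,
$$\tilde\Phi(n)=\Phi^\eta+\nabla\Phi^\eta\,\ell-h\nabla\Phi\,r(n)+O(h\rho), \tag{15}$$
$$\tilde\Phi(m)=\Phi^\eta+\sqrt h\,\big(\nabla\Phi\,\xi(m)+O(\rho)\big), \tag{16}$$
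$$\mathbb E\tilde\Phi(m)=\Phi^\eta-h\big[\nabla\Phi\,(r+\lambda k)(\nabla V)+b(\nabla V)\big]+O(h\rho). \tag{17}$$
Functions on the right are evaluated at $(t(n),x(n))$, and the implied constants do not depend on $\eta$ or $s'$. Near the boundary, these expansions use only the bounds in Lemma 5(i) and $\mathbb E\xi=0$.

Let $e(\eta,s)$ be the supremum of $e_\eta$ over $t\le T-s$ and $\operatorname{dist}(x,\partial\mathcal X)\ge s$. Lemma 7(iii) gives
$$\mathbb E_n^\mu\sum h\rho^2\le C\big(e(\eta,s)^2+s+\eta+C_\eta^2s'\big)+o(1). \tag{18}$$
The right side becomes arbitrarily small if we choose $s$, then $\eta$, then $s'$, and then $h$.

*Proof of Theorem 1(ii).* Let $K=K(\mathcal D)$ and $V=V^K$. Define $\tilde V(n)$ from $V^\eta$ as above. By Lemma 5(iv), expansions (15)–(17) hold for $\tilde V$, with $e_\eta$ replaced by zero and $H(\nabla V)$ in the bracket of (17). For a reflected plan, $\nabla V^\eta\cdot\ell=\kappa(\ell)$. Define the shortfall
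$$\Delta(n)=F(\nabla V)-\nabla V\cdot r(n)+\sum_aC_a(u_a(n))\ge0 .$$
Then
$$-h\sum_aC_a(u_a)+\kappa(\ell)+\mathbb E\tilde V(m)+\lambda h\sigma_K(\nabla V)-\tilde V(n)=-h\Delta+O(h\rho). \tag{19}$$
By (16), $R_{\mathcal D}(\tilde V)=\mathbb E\tilde V(m)+\lambda h\sigma_K(\nabla V)+O(h\rho)$. By convexity of $\mathcal D$, we have $R_{\mathcal D}(J)-R_{\mathcal D}(\tilde V)=\mathbb E_\mu[J-\tilde V]$ for some tilted $\mu$. At leaves $J=\tilde V$. Summing and using (18), we obtain
$$J(0)=V(0,x_0)-\mathbb E_0^\mu\sum h\Delta+o(1), \tag{20}$$
uniformly over reflected plans. By Lemma 7(ii), the optimal value is at most $V(0,x_0)+o(1)$. The reflected plan with $u(n)=u(\nabla V(t(n),\hat y(n)))$ has $\Delta=O(h^2)$ by (3), so it attains this bound. $\square$

Now fix an equilibrium, and return to the two cases of Appendix B. At a nonleaf node $n$ put
$$Z_i=\frac{\alpha_i(m)-\mathbb E\alpha_i(m)}{\sqrt h},\qquad Z_a=\frac{Y_a(m)-\mathbb EY_a(m)}{\sqrt h},\qquad \Xi=\frac{S(\alpha(m))-\mathbb ES(\alpha(m))}{\sqrt h}.$$
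Write $f=\mathbb ES(\alpha(m))+\lambda h\hat f$. By (14), this is a one-step equilibrium. Equations (2) and (6) give
$$Y_a(n)=hb_a(\alpha)+\kappa_a(\ell)+\mathbb EY_a(m)+\lambda h\gamma_a,\qquad q_i=\mathbb E\alpha_i(m)+\lambda h\,\mathbb E_{\nu_a}Z_i\quad(i\in I_a). \tag{21}$$
We apply Lemma 3 with $z_a=\nabla V_a$ and $M=\nabla S(\mathbb E\alpha(m))\nabla^2V$, where $V$ and $V_a$ are differentiated at $(t(n),x(n))$. Theorem 1(i) and Assumption 3 provide a uniform $\Lambda$, which determines $w_0$. Let $\varepsilon(n)$ be the resulting value of $\varepsilon$.

The next lemma is the central estimate. It compares the equilibrium with a function of its own state, as in Ma et al. (1994), and uses a discrete form of the energy estimate of Pardoux and Peng (1990).

**Lemma 8.** *Uniformly over equilibria with $\bar w\ge w_0$ and over nonleaf nodes,*
$$\big|(\alpha(n),(Y_a(n))_a)-\Phi(t(n),x(n))\big|^2+\mathbb E_n\sum h\varepsilon^2\le C\iota^2+o(1).$$

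*Proof.* Define
$$\delta(n)=(\alpha(n),(Y_a(n))_a)-\tilde\Phi(n),\qquad \zeta(n)=h^{-1/2}\max_{m\in n_+}|\delta(m)-\mathbb E\delta(m)| .$$
Lemma 5(i) gives $|\tilde\Phi(n)-\Phi^\eta(t(n),x(n))|\le C\sqrt h$, and so
$$|\alpha(n)-\nabla V|\le|\delta(n)|+C\rho . \tag{22}$$

*Step 1: exposures.* By (16), $Z_j=\nabla\Phi_j\cdot\xi+O(\zeta+\rho)$ for every price or agent index $j$. The deviation $\alpha(m)-\mathbb E\alpha(m)$ is bounded both by $C$ and by $C\sqrt h(1+\zeta+\rho)$. Its square is therefore at most $C\sqrt h(\zeta+\rho)$. Expanding $S$ gives $\Xi=M\xi+O(\zeta+\rho)$. Hence
$$\varepsilon(n)\le C(\zeta+\rho). \tag{23}$$
Using (9) in the calm case, and the first bound of (8) in the general case, we get
$$\lambda|\gamma_a-\nabla V_a\cdot k(\nabla V)|+\lambda|\mathbb E_{\nu_a}Z_i-\nabla\Phi_i\cdot k(\nabla V)|\le C(\zeta+\rho+\iota). \tag{24}$$

*Step 2: drift of the error.* Define $\delta^\circ$ by
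$$\delta_a^\circ=\delta_a(n),\qquad \delta_i^\circ=\delta_i(n)+q_i-\alpha_i+\ell_i\,\partial_i^2V^\eta .$$
The plan is reflected, so Lemma 5(ii) gives $\nabla V_a^\eta\cdot\ell=\kappa_a(\ell)$ and $\nabla\partial_iV^\eta\cdot\ell=\ell_i\partial_i^2V^\eta$. The terms in $\ell$ thus cancel when we combine (15), (17) and (21). What remains is
$$
\begin{aligned}
\delta_a^\circ-\mathbb E\delta_a(m)&=h\big[b_a(\alpha)-b_a(\nabla V)+\nabla V_a\cdot(r(\alpha)-r(\nabla V))+\lambda(\gamma_a-\nabla V_a\cdot k)\big]+O(h\rho),\\
\delta_i^\circ-\mathbb E\delta_i(m)&=h\big[\nabla\Phi_i\cdot(r(\alpha)-r(\nabla V))+\lambda(\mathbb E_{\nu_a}Z_i-\nabla\Phi_i\cdot k)\big]+O(h\rho),
\end{aligned}
$$
where $k=k(\nabla V)$ and $i\in I_a$. By (22) and (24),
$$|\delta^\circ-\mathbb E\delta(m)|\le C_1h\,(|\delta(n)|+\zeta+\rho+\iota). \tag{25}$$

*Step 3: storage bounds.* If $0<x_i<\bar x_i$, then $q_i=\alpha_i$ and $\ell_i=0$, so $\delta_i=\delta_i^\circ$.

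Suppose $x_i=0$. Then $\tilde\Phi_i(n)=p_i^++O(\sqrt h)$, so $\delta_i\le C\sqrt h$. If $\ell_i\ne0$, then $\alpha_i=p_i^+$ and $|\delta_i|\le C\sqrt h$. If $\ell_i=0$, then $q_i\le\alpha_i$ gives $\delta_i\ge\delta_i^\circ$. In both cases $\delta_i^2\le(\delta_i^\circ)^2+Ch$. A full reservoir is symmetric. Since $\rho\ge1$ on the boundary,
$$|\delta(n)|^2\le|\delta^\circ|^2+Ch\rho^2 . \tag{26}$$

*Step 4: absorbing the unhedged risk.* For any $C_2>0$ with $C_2h\le1$, Young's inequality and (25) give
$$|\delta^\circ|^2\le(1+C_2h)|\mathbb E\delta(m)|^2+\frac{8C_1^2}{C_2}\,h\,(|\delta(n)|^2+\zeta^2+\rho^2+\iota^2).$$
With $\phi_0=\min_m\phi(m)$, we also have $|\mathbb E\delta(m)|^2\le\mathbb E|\delta(m)|^2-\phi_0h\zeta^2$. Choose $C_2=16C_1^2/\phi_0$. Then (26) yields
$$(1-h)|\delta(n)|^2+\tfrac12\phi_0h\zeta^2\le(1+C_2h)\,\mathbb E|\delta(m)|^2+Ch(\rho^2+\iota^2).$$
At leaves, $|\delta|\le C\sqrt h$. Iterating over at most $T/h$ steps gives
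$$|\delta(n)|^2+\mathbb E_n\sum h\zeta^2\le C\Big(h+\iota^2+\mathbb E_n\sum h\rho^2\Big).$$
The quantities in the statement do not depend on $\eta$, $s$ or $s'$. The lemma therefore follows from (18), (23) and Lemma 5(i). $\square$

*Proof of Theorem 3.* Part (i) is Lemma 8 with $\iota=0$. Summing it over agents at the root, where $|x(0)-x_0|\le Ch$, and applying Theorem 1(ii) gives (ii). By (i) and (3), the equilibrium plan has $\Delta=o(1)$ uniformly. Part (iii) follows from (20). $\square$

*Proof of Theorem 4.* The functions $H$ for $K_f$ and for $\{0\}$ differ by at most $C\lambda$. The contraction (11) therefore gives $\|\nabla V^{K_f}-\nabla V^{\{0\}}\|\le C\lambda$. Lemma 8 with $\iota=\lambda$ now gives the price bound. By (3), the shortfall relative to $V^{K_f}$ satisfies $\Delta\le C\lambda^2+o(1)$. Equation (20) gives the bound for the physical plan.

Let $Y=\sum_aY_a$. By (21) and (8),
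$$Y(n)=-h\sum_aC_a(u_a)+\kappa(\ell)+\mathbb EY(m)+\lambda h\big[\sigma_{K_f}(\nabla V^{K_f})+O(\lambda+\varepsilon(n))\big].$$
Compare this with (19) for $K=K_f$, and sum along the tree. We obtain
$$|Y(0)-V^{K_f}(0,x_0)|\le C\,\mathbb E_0\sum h(\Delta+\lambda^2+\lambda\varepsilon)+o(1).$$
By Lemma 8 and the Cauchy–Schwarz inequality, the right side is at most $C\lambda^2+o(1)$. Theorem 1(ii) completes the proof. $\square$

*Proof of Theorem 5.* The difference $U=V^{K_s}-V^{K_f}$ has zero terminal value and zero normal derivatives. Since $H$ is Lipschitz, there is a bounded vector field $\beta$ such that
$$\partial_tU+LU+\beta\cdot\nabla U=-\lambda\Gamma(\nabla V^{K_f}). \tag{27}$$

(i) Apply the one-point version of (12) to $U-\lambda(T-t)\max_{\mathcal P}\Gamma$ and to $\lambda(T-t)\min_{\mathcal P}\Gamma-U$.

(ii) Sufficiency follows from (i). Conversely, suppose $U(t,x)=0$. As $U\ge0$, the strong maximum principle gives $U=0$ at all later times. Then $\Gamma(\nabla V^{K_f})=0$ there by (27). The boundary conditions and the Poincaré–Miranda theorem show that $\nabla V^{K_f}(s,\cdot)$ maps $\mathcal X$ onto $\mathcal P$ for each $s$. Hence $\Gamma$ vanishes on $\mathcal P$.

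(iii) Put $k_f=\min K_f$ and $k_s=\min K_s$, so that $k_f<k_s$. For $j\in\{f,s\}$, the function $\alpha^j=\partial_xV^{K_j}$ solves
$$\partial_t\alpha^j+L\alpha^j+(r(\alpha^j)+\lambda k_j)\,\partial_x\alpha^j=0 .$$
The last term is bounded, so $\partial_x\alpha^j$ is locally Hölder continuous, and the solution is classical in the interior. The difference $e=\alpha^f-\alpha^s$ vanishes at time $T$ and at both storage bounds. For bounded coefficients $\beta_0$ and $\beta_1$,
$$\partial_te+Le+\beta_1\partial_xe+\beta_0e=\lambda(k_s-k_f)\,\partial_x\alpha^f<0,$$
where the sign comes from Theorem 1(i). The maximum principle gives $e\ge0$. At an interior zero of $e$ the left side would be nonnegative, so $e>0$. $\square$
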